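\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fe}{\mathfrak e}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Err}{\operatorname{Err}}
\allowdisplaybreaks

\begin{document}

\title[Landmark diffusion without a variance term]{Spectral convergence of landmark diffusion without a variance term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roseland embeds $n$ data points by a diffusion through $m$ landmarks. Shen and Wu proved that its eigenpairs converge to those of the Laplace--Beltrami operator of a $d$-dimensional manifold, provided the landmarks are drawn from the inverse square of the data density. Their $L^\infty$ rate is about $m^{-1/(8d+8)}$. We show that one computable weight per landmark removes the variance term altogether. At bandwidth $\epsilon$, the eigenvalue error is $O(\epsilon)$ and the $L^\infty$ eigenfunction error is $O(\epsilon\log(1/\epsilon))$. This holds for every sufficiently dense landmark set and every point cloud whose kernel density estimate is bounded above and below. No sampling model, smooth density or simple spectrum is needed, and the data may be noisy. The resulting rate is $m^{-2/d+\eta}$ for any $\eta>0$, and on the sphere no landmark design beats $m^{-2/d}$. For the original unweighted random landmarks and $d\geq2$, we obtain the rate $m^{-2/(d+2)}$ up to logarithms, again with a matching lower bound.

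\smallskip\noindent
Keywords: graph Laplacian, landmark, Roseland, spectral convergence, quadrature.
\end{abstract}

\maketitle

\section{Introduction}

Spectral embeddings such as the diffusion map (DM) \cite{CL} rest on the fact that a kernel matrix built from a point cloud approximates the Laplace--Beltrami operator of the underlying manifold. Two things limit their use. The matrix is large, and the irregularity of the cloud produces a variance term that grows as the bandwidth shrinks.

The Roseland algorithm addresses the first limitation. Each step of its random walk passes through one of $m\ll n$ landmarks, so that only an $n\times m$ matrix has to be decomposed. The main theorem of Shen and Wu \cite[Theorem 5]{SW} concerns the kernel $e^{-|x-y|^2/\epsilon}$, data drawn from a $C^4$ density $p_X$, and $m=n^\beta$ independent landmarks drawn from $p_Y\propto p_X^{-2}$. For simple eigenvalues, it bounds the eigenvalue error and the $L^\infty$ eigenfunction error, respectively, by constant multiples of
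\begin{equation}\label{eq:SW}
\epsilon^{3/4}+\frac{\sqrt{\log m}}{\sqrt m\,\epsilon^{2d+2}}
\qquad\text{and}\qquad
\epsilon^{1/2}+\frac{\sqrt{\log m}}{\sqrt m\,\epsilon^{2d+3/2}}.
\end{equation}
That paper leaves open both the correct rate and the design of landmarks when $p_X$ is unknown. We treat both questions. It turns out that the landmarks can also overcome the second limitation: $m$ suitable weights cancel the irregularity of all $n$ data points.

\subsection{Related work -- spectral convergence}
Landmark diffusion has been extended to alternating diffusion \cite{LAD} and to vector diffusion maps \cite{LAVDM}. These papers introduce normalizations that correct for the sampling densities in the limit, and they give bias and variance analyses. We know of no published improvement of \eqref{eq:SW}.

More is known for the full graph Laplacian on $n$ random points; we suppress logarithms. Calder and Garc\'ia Trillos \cite{CGT} obtained the rate $n^{-1/(d+4)}$, and $L^\infty$ bounds appear in \cite{CGTL,DWW}. For the Gaussian kernel, Cheng and Wu \cite{CW} obtained $n^{-2/(d+4)}$ for eigenvalues and $n^{-2/(d+6)}$ for eigenvectors, and Bae and Polonik \cite{BP} derived first-order expansions. Garc\'ia Trillos, Li and Venkatraman \cite{GLV} proved the rate $n^{-2/(d+4)}$ for eigenpairs of a density-weighted Laplacian, and showed that it is minimax when eigenfunctions are measured in $H^1$. See \cite{CD} for other losses and estimators, and \cite{AV} for sparse graphs in Euclidean domains. On flat tori, a Sinkhorn normalization lowers the bias but leaves a variance term \cite{WR}.

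\subsection{Related work -- ingredients of the proof}
The identity behind our cancellation is Tweedie's formula \cite{Efron} in its covariance form. Normalized Gaussians were used as smoothed Voronoi cells by Flekk{\o}y and Coveney \cite{FC}. The integrated covariance that we meet also occurs as a Hessian in semi-discrete entropic transport \cite{Del}. Its counterpart with sharp cells is the Voronoi finite volume scheme \cite{EGH}, which is exact on linear functions; see \cite{PP} for maximum norm estimates on the sphere. Our $L^\infty$ argument adapts weighted energy estimates for finite elements \cite{RS} and the large-scale regularity idea of homogenization \cite{AL}. The positive quadrature comes from the norming set method of \cite{MNW}, and the lower bound begins with a saturation argument of Korovkin type \cite{Kor}.

\subsection{Our contribution}
We prove a deterministic bound for the spectral error of Roseland in terms of the distance from a single measure to the Riemannian volume (Theorem \ref{thm:general}). We then choose weights that make this distance negligible, which gives our main result, Theorem \ref{thm:main}. The same bound gives the rate in the original setting of \cite{SW} (Theorem \ref{thm:iid}). Up to logarithms, and with optimized bandwidths, the rates are as follows.
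\begin{center}
\medskip
\begin{tabular}{lcc}
\hline
 & eigenvalues & eigenfunctions in $L^\infty$\\
\hline
the bounds \eqref{eq:SW} & $m^{-3/(16d+22)}$ & $m^{-1/(8d+8)}$\\
same setting, $d\ge2$ (Theorem \ref{thm:iid}) & $m^{-2/(d+2)}$ & $m^{-2/(d+2)}$\\
calibrated landmarks (Corollary \ref{cor:rate}) & $m^{-2/d+\eta}$ & $m^{-2/d+\eta}$\\
\hline
\end{tabular}
\medskip
\end{center}
Both new exponents are optimal for the eigenpair error (Theorem \ref{thm:lower}). The last row uses neither knowledge nor continuity of $p_X$.

\subsection{Organization of the paper}
Section \ref{sec:alg} describes the algorithm and the weights. Sections \ref{sec:main} and \ref{sec:noise} state the results for clean and noisy data, and Section \ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Summary of Roseland with landmark weights}\label{sec:alg}

Let $\cX=\{x_j\}_{j=1}^n$ be the data and $\cY=\{y_l\}_{l=1}^m$ the landmarks, both in $\R^D$. Put
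\[
h=\sqrt\epsilon,\quad \tau=\epsilon/2,\quad L=\log(1/h),\quad
k_t(x,y)=(\pi t^2)^{-d/2}e^{-|x-y|^2/t^2},\quad k=k_h .
\]
Let $\mu=\frac1n\sum_j\delta_{x_j}$, and let $\hat p(y)=\int k(y,z)\,d\mu(z)$ be the kernel density estimate.

\subsection{The algorithm}
Given weights $w_l\geq0$, not all zero, set $W_{jl}=\sqrt{w_l}\,k(x_j,y_l)$ and $D^{(\mathrm R)}=\operatorname{diag}(WW^\top\mathbf 1)$. Equal weights give the algorithm of \cite{SW}. Roseland computes the singular values $1=\sigma_0\geq\sigma_1\geq\cdots$ of $(D^{(\mathrm R)})^{-1/2}W$, which we pad with zeros. The left singular vectors, multiplied by $(D^{(\mathrm R)})^{-1/2}$, are eigenvectors $\hat u_i$ of the transition matrix $(D^{(\mathrm R)})^{-1}WW^\top$ with eigenvalues $\sigma_i^2$. This matrix is the restriction to $\cX$ of
\begin{equation}\label{eq:T}
Tf(x)=\frac{\sum_l w_l\,k(x,y_l)\int k(y_l,z)f(z)\,d\mu(z)}{\sum_l w_l\,k(x,y_l)\,\hat p(y_l)} .
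\end{equation}
If $\sigma_i>0$, we extend $\hat u_i$ off the data by $\hat u_i=\sigma_i^{-2}T\hat u_i$. The eigenvalue estimate is
\begin{equation}\label{eq:lambdahat}
\hat\lambda_i=(1-\sigma_i^2)/\tau .
\end{equation}
Dividing by $\tau$ rather than $\epsilon$ accounts for the second moment of the kernel, a constant that is suppressed in the statement of \cite[Theorem 5]{SW}.

\subsection{Calibrated landmarks}
\begin{definition}\label{def:cal}
Fix $\gamma\in(0,1]$ and put $t=h^{1+\gamma}$. Let $v\in[0,\infty)^m$ be any minimizer of
\begin{equation}\label{eq:LP}
\max_{1\le l\le m}\Big|\sum_{l'=1}^m k_t(y_l,y_{l'})\,v_{l'}-1\Big| .
\end{equation}
The \emph{calibrated weights} are $w_l=v_l/\hat p(y_l)^2$.
\end{definition}

Problem \eqref{eq:LP} is a linear program that involves the landmarks only, and $\hat p(y_l)$ is a column mean of the unweighted affinity matrix. A common factor in the weights does not change $T$. Hence the normalizing constant of $k_t$ need not be known.

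\begin{remark}
Weights can be realized by placing the landmarks suitably. Discard those with $w_l=0$, and move $y_l$ to $(y_l,t_l)\in\R^{D+1}$, where $e^{-2t_l^2/\epsilon}=w_l/\max_{l'}w_{l'}$. The unweighted algorithm, run on the points $(x_j,0)$, then has the transition operator \eqref{eq:T}.
\end{remark}

\section{Spectral behavior of Roseland under the manifold setup}\label{sec:main}

\subsection{Manifold model}
Let $M\subset\R^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary, with volume measure $V$ and geodesic balls $B(y,r)$. Let $0=\lambda_0<\lambda_1\leq\cdots$ be the eigenvalues of $-\Delta$, repeated according to multiplicity. We write $P_y$ for the orthogonal projection onto $T_yM$.

Let $\cN=\{z\in\R^D:\operatorname{dist}(z,M)\leq h\}$. For small $h$, the nearest point projection $\Pi:\cN\to M$ is defined, and we extend a function $g$ on $M$ to $\cN$ as $g\circ\Pi$. As in \cite{SW}, the functions $\hat u_i$ are normalized in $L^2(V)$.

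\begin{assumption}\label{ass}
The landmarks lie on $M$. The data satisfy $\operatorname{dist}(x_j,M)\leq\nu$ for some $\nu\in[0,h]$, and $\Lambda^{-1}\leq\hat p\leq\Lambda$ on $M$.
\end{assumption}

Clean data correspond to $\nu=0$. The assumption allows $\hat p$ to oscillate by a constant factor on the scale of the kernel.

\subsection{The effective landmark measure}
For $y\in M$, put $\rho(y,z)=k(y,z)/\hat p(y)$. Let $\E_y$ and $\Cov_y$ denote the mean and covariance in $z$ under the probability measure $\rho(y,z)\,d\mu(z)$, and set $Sf(y)=\E_yf$. We call
\[
\omega=\sum_{l=1}^m w_l\,\hat p(y_l)^2\,\delta_{y_l}
\]
the \emph{effective landmark measure}. In this notation,
\begin{equation}\label{eq:T2}
Tf(x)=\frac{\int\rho(y,x)Sf(y)\,d\omega(y)}{\int\rho(y,x)\,d\omega(y)} .
\end{equation}
For functions on $\cX$, define
\[
\langle f,g\rangle=\int S(fg)\,d\omega,\qquad \|f\|^2=\langle f,f\rangle,\qquad
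\cE(f,g)=\frac1\tau\int\Cov_y(f,g)\,d\omega(y).
\]
Then $\langle Tf,g\rangle=\int Sf\,Sg\,d\omega$. Hence the $\hat u_i$ are orthogonal for $\langle\cdot,\cdot\rangle$, and $\cE(\hat u_i,f)=\hat\lambda_i\langle\hat u_i,f\rangle$ for all $f$.

Since $\tau\nabla_y\log k(y,z)=P_y(z-y)$, we have the exact identities
\begin{equation}\label{eq:tweedie}
\tau\nabla\log\hat p(y)=P_y\E_y(z-y),\qquad \tau\nabla Sf(y)=P_y\Cov_y(f,z).
\end{equation}
They explain the cancellation. Suppose for a moment that $M$ is flat, $\omega=V$, $g$ is linear and $f$ is localized. Then $\cE(f,g)=\int\nabla Sf\cdot\nabla g\,dV=0$. So linear functions are exactly harmonic for the walk, wherever the data points are. For this to happen, the weights must use $\hat p$ at the bandwidth of the diffusion; the true density would not do.

\begin{definition}
Fix an integer $J\geq d+2$. For a signed measure $\alpha$ on $M$ and $0<s\leq1$, let $[\alpha]_s$ be the supremum of $|\int\phi\,d\alpha|$ over all $\phi\in C^J(M)$ that are supported in a ball of radius $s$ and satisfy $|\nabla^j\phi|\leq s^{-d-j}$ for $0\leq j\leq J$. Set
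\[
\delta_0=[\omega-V]_h,\qquad \delta_1=\sup_{h\leq s\leq1}s\,[\omega-V]_s,\qquad
\kappa=\max_{1\leq j\leq J+2}h^j\|\nabla^j\hat p\|_{L^\infty(M)} .
\]
\end{definition}

Under Assumption \ref{ass}, $\kappa$ is bounded, but it need not be small.

\subsection{Spectral convergence}

\begin{theorem}[Deterministic error bound]\label{thm:general}
Fix $K\in\mathbb N$. There are $c,C>0$, depending only on $M,\Lambda,J,K$, with the following property. Suppose that Assumption \ref{ass} holds, $h\leq c$ and $\delta_0L\leq c$. Put
\[
\fe=h^2+\nu+\delta_1+\delta_0(\delta_0+\kappa).
\]
Then there are $L^2(V)$-orthonormal functions $u_0,\dots,u_K$ with $-\Delta u_i=\lambda_iu_i$ such that, for all $i\leq K$,
\[
|\hat\lambda_i-\lambda_i|\leq C\fe,\qquad
\|\hat u_i-u_i\|_{L^\infty(\cN)}\leq C(\fe L+h\delta_0L^2).
\]
\end{theorem}

The proof is in Appendix \ref{app:general}. The roughness $\kappa$ of the data appears only in a product with $\delta_0$, and calibration makes $\delta_0=O(h^2)$. Below, $u_0,\dots,u_K$ always denotes a suitable orthonormal family as in Theorem \ref{thm:general}.

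\begin{theorem}[Spectral convergence without a variance term]\label{thm:main}
Fix $K\in\mathbb N$ and $\gamma\in(0,1]$. Suppose that Assumption \ref{ass} holds and that every point of $M$ is within geodesic distance $\epsilon^{1/2+\gamma}$ of a landmark. Use the calibrated weights. Then, for $\epsilon\leq c$ and all $i\leq K$,
\[
|\hat\lambda_i-\lambda_i|\leq C(\epsilon+\nu),\qquad
\|\hat u_i-u_i\|_{L^\infty(\cN)}\leq C(\epsilon+\nu)\log(1/\epsilon),
\]
where $c,C>0$ depend only on $M,\Lambda,K,\gamma$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let the data be i.i.d.\ from a measurable density on $M$ that is bounded between two positive constants. Let the $m\leq n$ landmarks be i.i.d.\ from a density that is bounded away from zero. They may depend on the data; for instance, $y_l=x_l$ is allowed. Fix $\eta\in(0,2/d)$, take $\epsilon=m^{-2/d+\eta}$, and calibrate with $\gamma=\eta d/4$. With probability $1-O(m^{-2})$, for all $i\leq K$,
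\[
|\hat\lambda_i-\lambda_i|\leq Cm^{-2/d+\eta},\qquad
\|\hat u_i-u_i\|_{L^\infty(M)}\leq Cm^{-2/d+\eta}\log m .
\]
\end{corollary}

These two statements are proved in Appendix \ref{app:cal}. We next return to the setting of \cite{SW}.

\begin{theorem}[Unweighted random landmarks]\label{thm:iid}
Let the data be i.i.d.\ from a positive density $p_X\in C^2(M)$. Let the landmarks be i.i.d.\ from $p_Y\propto p_X^{-2}$, independent of the data, with $2\le m\leq n$ and equal weights. There are $c,C>0$, depending only on $M,p_X,K$, such that the following holds if $\epsilon\leq c$ and $m\epsilon^{d/2}\geq C\log^3m$. With probability at least $1-Cm^{-2}$, for all $i\leq K$,
\[
|\hat\lambda_i-\lambda_i|+\frac{\|\hat u_i-u_i\|_{L^\infty(M)}}{\log^2(1/\epsilon)}
\leq C\Big(\epsilon+\frac{\log m}{m\epsilon^{d/2}}+\sqrt{\frac{\log m}{m}}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:iid}. The bandwidth condition is weaker than the one in \cite[Theorem 5]{SW}. For $\epsilon=(\log m/m)^{2/(d+2)}$, the right side is of order $(\log m/m)^{2/(d+2)}$ if $d\geq2$, and of order $(\log m/m)^{1/2}$ if $d=1$.

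\subsection{Optimality of the exponents}
Let $M=S^d\subset\R^{d+1}$ be the unit sphere. Choose $K$ so that $\lambda_1,\dots,\lambda_K$ account for all spherical harmonics of degrees one and two. Define
\[
\Err=\min_{(u_i)}\ \max_{1\leq i\leq K}\big(|\hat\lambda_i-\lambda_i|+\|\hat u_i-u_i\|_{L^\infty(M)}\big),
\]
where the minimum is over orthonormal families with $-\Delta u_i=\lambda_iu_i$. Set $\Err=\infty$ if $\sigma_K=0$.

\begin{theorem}[Lower bounds]\label{thm:lower}
\textup{(a)} For all data on $S^d$, all landmarks on $S^d$, all weights and all $\epsilon\leq1$,
\[
\Err\geq c_d\max(\epsilon,\,m^{-2/d}).
\]
\textup{(b)} Under the hypotheses of Theorem \ref{thm:iid} with $d\geq2$, for every $\theta\in(0,1)$,
\[
\mathbb P\big(\Err\geq c\,\theta\,m^{-2/(d+2)}\big)\geq1-C\theta-C(m\epsilon^{d/2})^{-1/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (b) shows that calibration gains a power of $m$ over sampling from the exact law $p_Y\propto p_X^{-2}$.

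\section{Noise analysis with clean landmarks}\label{sec:noise}

As in the high dimensional model of \cite{SW}, regard $\R^D$ as a subspace of $\R^q$, with $q$ arbitrarily large. We observe $\tilde x_j=x_j+\xi_j'+\xi_j''$, where $x_j\in M$, $\xi_j'\in\R^D$ and $\xi_j''\perp\R^D$.

\begin{corollary}\label{cor:noise}
Let the clean data and the landmarks satisfy the hypotheses of Theorem \ref{thm:main}. Suppose that
\[
|\xi_j'|\leq\nu\leq\sqrt\epsilon\quad\text{and}\quad
\big||\xi_j''|^2-|\xi_{j'}''|^2\big|\leq\epsilon\qquad\text{for all }j,j'.
\]
Run calibrated Roseland on the points $\tilde x_j$. Then, for $\epsilon\le c$ and all $i\leq K$,
\[
|\hat\lambda_i-\lambda_i|\leq C(\epsilon+\nu),\qquad
\max_j|\hat u_i(\tilde x_j)-u_i(x_j)|\leq C(\epsilon+\nu)\log(1/\epsilon),
\]
with $c,C$ independent of $q$.
\end{corollary}

The noise thus enters the error without a negative power of $\epsilon$. As an example, take centered Gaussian noise whose covariance has norm at most $\sigma^2$. By the $\chi^2$ tail bound and a union bound, the hypotheses hold with $\nu=C\sigma\sqrt{\log n}$ and probability $1-O(n^{-2})$, provided $\sigma^2(\sqrt{q\log n}+\log n)\leq c\epsilon$. The total noise energy $q\sigma^2$ may diverge.

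\section{Discussion and conclusion}\label{sec:disc}

The accuracy of Roseland is governed by how well $\omega$ approximates $V$. With unweighted random landmarks, $\omega$ is a Monte Carlo rule, and the exponent is $2/(d+2)$. With calibrated landmarks, $\omega$ is a much more accurate quadrature, and only the bias remains.

Several restrictions should be kept in mind. The identities \eqref{eq:tweedie} are specific to the Gaussian kernel, and we do not treat noisy landmarks. A factor $m^\eta$ separates Corollary \ref{cor:rate} from Theorem \ref{thm:lower}(a), and we do not claim that Theorem \ref{thm:iid} is sharp for $d=1$. Finally, the lower bounds concern the joint eigenpair error of Roseland with the estimate \eqref{eq:lambdahat}. They are not minimax bounds over all estimators.

\appendix

\section{Technical background for the proofs}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants with the dependence allowed in the statement being proved. The smallness constant $c$ of each theorem is chosen last. Geodesic and Euclidean distances on $M$ are comparable, and $|(I-P_y)(x-y)|\lesssim|x-y|^2$ for $x,y\in M$.

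The proofs of Theorems \ref{thm:general} and \ref{thm:main} never use that the atoms of $\mu$ have equal mass. They apply to the operator \eqref{eq:T} for any positive masses.

\subsection{Some facts on kernels and quadrature}
For $a\in M$ and $0<s\leq1$, put $\psi_{a,s}(y)=s^{-d}e^{-|y-a|/s}$, so that $\int\psi_{a,s}\,dV\lesssim1$. Let $H_t=e^{t\Delta}$. The Gaussian upper bound for the heat kernel \cite{CLY}, together with interior parabolic estimates in each variable, gives
\begin{equation}\label{eq:heat}
|\nabla_a^i\nabla_y^jH_{s^2}(a,y)|\leq C_{ij}\,s^{-i-j}\psi_{a,s}(y).
\end{equation}

Let $\cK_tF(x)=\int k_t(x,y)F(y)\,dV(y)$, and define $\cK_t\alpha$ for a measure $\alpha$ in the same way. For $0<t\leq1$,
\begin{equation}\label{eq:K}
\|\cK_tF-F\|_\infty\lesssim t^2\|F\|_{C^2},\qquad
\|\cK_tF-F\|_{C^j}\leq C_j\,t\|F\|_{C^{j+1}}.
\end{equation}
To see this, cut off the kernel at a fixed small distance, which costs an exponentially small error. Substitute $y=\exp_x(tv)$ in a local orthonormal frame. Since $|y-x|^2=t^2|v|^2+O(t^4|v|^4)$, the kernel times the Jacobian differs from $\pi^{-d/2}e^{-|v|^2}$ by $O(t^2e^{-|v|^2/2})$, and the $x$-derivatives of the difference obey the same bound. The first estimate follows from Taylor's formula and symmetry in $v$. For the second, note that $x\mapsto F(\exp_x(tv))-F(x)$ has $C^j$ norm $O(t|v|\,\|F\|_{C^{j+1}})$.

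We use the pointwise notation $|\phi|_s=\max_{0\le j\leq J}s^j|\nabla^j\phi|$.

\begin{lemma}\label{lem:quad}
For a signed measure $\alpha$, $\phi\in C^J(M)$ and $0<s\leq1$,
\[
\Big|\int\phi\,d\alpha\Big|\lesssim[\alpha]_s\int_M\sup_{B(y,2s)}|\phi|_s\,dV(y).
\]
In particular, $[\alpha]_{s'}\lesssim[\alpha]_s$ for $s\leq s'\leq1$.
\end{lemma}

\begin{proof}
Take a partition of unity $\{\chi_i\}$ with $|\chi_i|_s\lesssim1$, subordinate to balls $B_i$ of radius $s$ with bounded overlap. Then $|\int\chi_i\phi\,d\alpha|\lesssim[\alpha]_s\,s^d\sup_{B_i}|\phi|_s$. Sum over $i$, noting that $B_i\subset B(y,2s)$ for $y\in B_i$.
\end{proof}

\subsection{Local means and variances}
From here to the end of Appendix \ref{app:general}, assume the hypotheses of Theorem \ref{thm:general}. For $f:\cX\to\R$ and $y\in M$, define a local gradient and a local amplitude by
\[
Gf(y)=\big(\tau^{-1}\Cov_y(f,f)\big)^{1/2},\qquad Af(y)=(\E_yf^2)^{1/2}.
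\]
Both are seminorms in $f$, and $(Af)^2=(Sf)^2+\tau(Gf)^2$.

\begin{lemma}\label{lem:local}
Let $\alpha\in\{V,\omega\}$ and fix $b>0$.
\begin{enumerate}
\item[(a)] For $y\in M$, $\E_ye^{b|z-y|/h}\lesssim1$. For $x\in\cN$,
\[
\int\rho(y,x)e^{b|x-y|/h}d\alpha(y)\lesssim1\lesssim\int_{|y-x|\leq2h}\rho(y,x)\,d\alpha(y).
\]
\item[(b)] We have $\kappa\lesssim1$, and $h^j|\nabla_y^j\rho(y,z)|\lesssim\rho(y,z)e^{|z-y|/h}$ for $z\in\cN$ and $j\leq J+1$.
\item[(c)] For $1\leq j\leq J+1$, $h^{j-1}|\nabla^jSf|\lesssim Gf$. If $h^j|\nabla_y^jr(y,z)|\leq\Psi(y)e^{b|z-y|/h}$ for $0\leq j\leq J+1$, then for the same $j$,
\[
h^j|\nabla^j\E_yr(y,\cdot)|\lesssim\Psi,\qquad
h^j|\nabla^j\Cov_y(f,r(y,\cdot))|\lesssim h\Psi\,Gf .
\]
\item[(d)] If $Z=Gf$ or $Z=Af$, then $Z(y)\lesssim h^{-d}\int_{B(y,h)}Z\,d\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\hat p\leq\Lambda$, each Euclidean ball of radius $3h$ centered on $M$ has $\mu$-mass $O(h^d)$. Since $\delta_0$ is small, testing $\omega-V$ against cutoff functions gives $\alpha(B(y,h))\lesssim h^d\lesssim\alpha(B(y,h/(8d)))$. The last bound gives the lower estimate. The upper estimates follow by summing the Gaussian tail over an $h$-net of $M$.

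(b) The first $y$-derivative of $|z-y|^2$ is $O(|z-y|)$, and the higher ones are $O(1)$. Hence $h^j|\nabla_y^jk|\lesssim(1+|z-y|/h)^jk$. By (a), $h^j|\nabla^j\hat p|\lesssim1$. Now use $\hat p\geq\Lambda^{-1}$ and the product rule.

(c) To estimate at a point $y_0$, subtract the constant $Sf(y_0)$ from $f$. This changes neither $\nabla Sf$ nor the covariance, and it makes $\E_{y_0}f^2=\tau Gf(y_0)^2$. Differentiate $\E_yf$, $\E_yr$ and $\E_y(fr)$ under the integral, and apply (b), the Cauchy--Schwarz inequality and (a).

(d) Let $B_1,\dots,B_{2d}\subset B(y,h)$ be the balls of radius $h/(8d)$ centered at the points $\exp_y(\pm he_i/2)$, where $(e_i)$ is an orthonormal basis of $T_yM$. For each $v\in T_yM$, one of these balls lies in $\{y':v\cdot(y'-y)\leq0\}$. Given $x,z\in\cX$, put $a=(x+z)/2$ and $v=P_y(y-a)$. On the corresponding ball,
\[
|y'-a|^2\leq|y-a|^2+Ch^2,
\]
because the normal part of $y'-y$ is $O(h^2)$. As a function of $y$, the product $k(y,x)k(y,z)$ is a multiple of $e^{-2|y-a|^2/h^2}$. Therefore, for any choice of $y_i'\in B_i$ and all $x,z\in\cX$,
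\[
\rho(y,x)\rho(y,z)\lesssim\sum_{i=1}^{2d}\rho(y_i',x)\rho(y_i',z).
\]
Multiply by $(f(x)-f(z))^2$ or by $f(z)^2$, integrate against $\mu\otimes\mu$, and take square roots. This gives $Z(y)\lesssim\sum_iZ(y_i')$. Finally, average each $y_i'$ over $B_i$ with respect to $\alpha$.
\end{proof}

Let $Z\in\{Gf,Af\}$ and $p\in\{1,2\}$, and let $\psi=1$ or $\psi=\psi_{a,s}$ with $s\geq h$. Part (d), Jensen's inequality and Fubini's theorem give
\begin{equation}\label{eq:compare}
\int\sup_{B(y,2h)}(\psi Z^p)\,dV(y)\asymp\int\psi Z^p\,dV\asymp\int\psi Z^p\,d\omega .
\end{equation}
Together with (a), this shows that
\begin{equation}\label{eq:norms}
\cE(f,f)\asymp\int(Gf)^2dV,\qquad \|f\|^2\asymp\int(Af)^2dV\asymp\int f^2d\mu .
\end{equation}
Since $\delta_1\lesssim\delta_0$, $\kappa\lesssim1$ and $\nu\le h$, we also have $(h+\delta_0)^2\lesssim\fe\lesssim h+\delta_0$.

\section{Proof of Theorem \ref{thm:general} -- the deterministic bound}\label{app:general}

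The proof has three parts. Part 1 compares the discrete and continuous forms. Part 2 locates the eigenvalues, and Part 3 proves the $L^\infty$ estimate.

\subsection{Part 1: consistency}
Let $h\leq s\leq1$ and $\psi=\psi_{a,s}$. We call $g\in C^\infty(M)$ an \emph{$(a,s)$-bump} if $s^j|\nabla^jg|\leq\psi$ for $0\le j\leq J+3$. Every smooth function is a multiple of an $(a,1)$-bump. For $y\in M$ and $z\in\cN$, set
\[
r_g(y,z)=g(z)-g(y)-\nabla g(y)\cdot(z-y),\qquad \Phi_g(y)=\E_yr_g(y,\cdot).
\]
Regard $\nabla g$ as an $\R^D$-valued function. The $y$-derivative of $r_g$ along $X\in T_yM$ is
\begin{equation}\label{eq:dr}
\partial_Xr_g(y,z)=-(\partial_X\nabla g)\cdot(z-y).
\end{equation}
For a bump $g$, it follows that
\begin{equation}\label{eq:r}
h^j|\nabla_y^jr_g(y,z)|\lesssim h^2s^{-2}\psi(y)\,e^{C|z-y|/h},\qquad 0\leq j\leq J+1.
\end{equation}
For $j\geq1$, this comes from differentiating \eqref{eq:dr}. For $j=0$, use Taylor's formula along a minimizing geodesic from $y$ to $\Pi z$, together with $|\Pi z-y|\leq2|z-y|$ and $|P_y(z-\Pi z)|\lesssim|z-y|^2$.

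By Lemma \ref{lem:local}(c), $h^j|\nabla^j\Phi_g|\lesssim h^2s^{-2}\psi$ for $j\le J+1$. The identities \eqref{eq:tweedie} become
\begin{align}
Sg&=g+\tau\nabla g\cdot\nabla\log\hat p+\Phi_g,\label{eq:I1}\\
\tau^{-1}\Cov_y(f,g)&=\nabla Sf\cdot\nabla g+\tau^{-1}\Cov_y(f,r_g).\label{eq:I2}
\end{align}

\begin{lemma}\label{lem:first}
For every $f:\cX\to\R$ and every $(a,s)$-bump $g$,
\[
\Big|\cE(f,g)+\int Sf\,\Delta g\,dV\Big|\lesssim\Big(\frac h{s^2}+\frac{\delta_0}s\Big)\int\psi\,Gf\,dV .
\]
If $s=1$, then also $|\langle f,g\rangle-\int g\,Sf\,dV|\lesssim(h+\delta_0)\int Af\,dV$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:I2} against $\omega$. By Lemma \ref{lem:local}(c), the last term is pointwise $O(hs^{-2}\psi\,Gf)$, and $|\nabla Sf\cdot\nabla g|_h\lesssim s^{-1}\psi\,Gf$. Lemma \ref{lem:quad} and \eqref{eq:compare} allow us to replace $\omega$ by $V$ in the main term, with the stated total error. Then integrate by parts. The second claim follows in the same way from $|S(fg)-g\,Sf|\lesssim h\,Af$ and $|g\,Sf|_h\lesssim Af$.
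\end{proof}

When both arguments are smooth, we gain another power of $h$.

\begin{lemma}\label{lem:second}
Let $u$ be smooth with $\|u\|_{C^{J+3}}\lesssim1$, and let $g$ be an $(a,s)$-bump. Then
\[
\Big|\cE(u,g)-\int\nabla u\cdot\nabla g\,dV\Big|+\Big|\langle u,g\rangle-\int ug\,dV\Big|
\lesssim\frac{h^2}{s^2}+\frac{\beta(s)}s,
\]
where $\beta(s)=[\omega-V]_s+\delta_0(\kappa+h/s)+\nu$. Moreover, $\beta(s)\lesssim\min(\delta_0+\nu,\ \fe/s)$.
\end{lemma}

\begin{proof}
\textbf{[Step 1].} We first integrate against $V$. Since $\log\hat p$ is bounded, \eqref{eq:I1} and one integration by parts give
\begin{equation}\label{eq:weak}
\Big|\int\phi\,(Sg-g)\,dV\Big|\lesssim h^2s^{-2}\|\phi\|_{C^1}.
\end{equation}
Apply \eqref{eq:I2} to the pair $(g,u)$, and expand $g$ in the remainder:
\[
\tau^{-1}\Cov_y(g,u)=\nabla Sg\cdot\nabla u+\tau^{-1}\Cov_y(r_u,\nabla g(y)\cdot z)+\tau^{-1}\Cov_y(r_u,r_g).
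\]
By \eqref{eq:weak} with $\phi=\Delta u$, the first term integrates to $\int\nabla u\cdot\nabla g\,dV+O(h^2s^{-2})$. The third term is $O(h^2s^{-2}\psi)$ by \eqref{eq:r}. Differentiating $\Phi_u$ and using \eqref{eq:dr}, we find that the second term equals
\[
\nabla g\cdot\nabla\Phi_u+(\partial_{\nabla g}\nabla u)\cdot\E_y(z-y).
\]
The tangential part of $\E_y(z-y)$ is $\tau\nabla\log\hat p$, and its normal part is $O(h^2+\nu)$. So the second term is
\[
\nabla g\cdot\nabla\Phi_u+\tau\nabla^2u(\nabla g,\nabla\log\hat p)+O\big((h^2+\nu)s^{-1}\psi\big).
\]
Both $\Phi_u$ and $\tau\log\hat p$ are $O(h^2)$. After an integration by parts, the integral of this expression is therefore $O(h^2s^{-2}+\nu s^{-1})$.

\textbf{[Step 2].} We now integrate against $\omega-V$. By \eqref{eq:I2},
\[
\tau^{-1}\Cov_y(u,g)=\nabla u\cdot\nabla g+Q,\qquad
Q=\nabla(Su-u)\cdot\nabla g+\tau^{-1}\Cov_y(u,r_g).
\]
By \eqref{eq:I1}, $|\nabla(Su-u)|_h\lesssim\kappa+h$. Since $Gu\lesssim1$, Lemma \ref{lem:local}(c) then gives $|Q|_h\lesssim(\kappa+h/s)s^{-1}\psi$. Apply Lemma \ref{lem:quad} to $\nabla u\cdot\nabla g$ at scale $s$ and to $Q$ at scale $h$. The total is $O(\beta(s)/s)$, which proves the estimate for $\cE$.

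\textbf{[Step 3].} The function $g'=ug$ is a bounded multiple of an $(a,s)$-bump, and $\langle u,g\rangle=\int Sg'\,d\omega$. By \eqref{eq:I1}, $|Sg'-g'|_h\lesssim(h/s)\psi$. Hence \eqref{eq:weak} and Lemma \ref{lem:quad} give
\[
\Big|\int Sg'\,d\omega-\int g'\,dV\Big|\lesssim h^2s^{-2}+[\omega-V]_s+\delta_0h/s .
\]
The bounds on $\beta$ follow from Lemma \ref{lem:quad} and $h\delta_0\leq\delta_1$.
\end{proof}

\subsection{Part 2: eigenvalues}
Fix an $L^2(V)$-orthonormal eigenbasis $(\varphi_j)$ of $-\Delta$. Let $U=\operatorname{span}(\varphi_0,\dots,\varphi_{I-1})$, where $I>K$ will be chosen. Suppose that $f:\cX\to\R$ is orthogonal to $U$ for $\langle\cdot,\cdot\rangle$. By Lemma \ref{lem:first}, $|\int\varphi_j\,Sf\,dV|\leq C_I(h+\delta_0)\|f\|$ for $j<I$. Also $\int|\nabla Sf|^2dV\lesssim\cE(f,f)$. Expanding $Sf$ in the eigenbasis and using \eqref{eq:norms}, we obtain
\[
\|f\|^2\leq C\int\big((Sf)^2+\tau(Gf)^2\big)dV
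\leq C_I(h+\delta_0)^2\|f\|^2+C(\lambda_I^{-1}+\tau)\,\cE(f,f),
\]
with $C$ independent of $I$. Fixing $I$ large and then $c$ small gives
\begin{equation}\label{eq:high}
\cE(f,f)\geq(2\lambda_K+1)\|f\|^2\qquad(f\perp U).
\end{equation}

By Lemma \ref{lem:second}, the matrices of $\langle\cdot,\cdot\rangle$ and $\cE$ in the basis $(\varphi_j)_{j<I}$ are $\mathrm{Id}+O(\fe)$ and $\operatorname{diag}(\lambda_j)+O(\fe)$. Thus restriction to $\cX$ is injective on $U$, and the Ritz values of $\cE$ on $U$ are $\lambda_j+O(\fe)$. The min-max principle gives $\hat\lambda_i\leq\lambda_i+C\fe$.

For the opposite bound, let $v\in U$ and $f\perp U$. Since $\Delta v\in U$, we have $\langle f,\Delta v\rangle=0$. Lemma \ref{lem:first} and \eqref{eq:high} then give $|\cE(f,v)|\lesssim(h+\delta_0)\|v\|\,\cE(f,f)^{1/2}$. Consequently,
\[
\cE(v+f,v+f)\geq\cE(v,v)-C(h+\delta_0)^2\|v\|^2+\tfrac12\cE(f,f).
\]
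If $i\le K$ and $v$ is orthogonal to the first $i$ Ritz vectors, the right side is at least $(\lambda_i-C\fe)\|v+f\|^2$. These functions $v+f$ form a subspace of codimension $i$. Hence $\hat\lambda_i\geq\lambda_i-C\fe$.

This proves the eigenvalue estimate. In particular, $\sigma_i^2=1-\tau\hat\lambda_i\geq1/2$ for $i\leq K$.

\subsection{Part 3: eigenfunctions}
Fix $i\leq K$ and drop the index. For now, normalize $\hat u$ by $\|\hat u\|=1$. Let $u$ be the projection of $\hat u$ onto the $\lambda$-eigenspace of $-\Delta$, orthogonal for $\langle\cdot,\cdot\rangle$. Then $\|u\|_{C^{J+3}}\lesssim1$. Put $e=\hat u-u$ and $\|e\|_\infty=\sup_\cN|e|<\infty$. For every $f:\cX\to\R$,
\begin{equation}\label{eq:error}
\cE(e,f)=\hat\lambda\langle e,f\rangle+(\hat\lambda-\lambda)\langle u,f\rangle-\big[\cE(u,f)-\lambda\langle u,f\rangle\big].
\end{equation}
Let $R\geq1$ be a constant to be chosen, and put $s_0=Rh$. Define
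\[
F=Se,\qquad \bar F=H_{s_0^2}F,\qquad \Gamma=\|\nabla\bar F\|_\infty,\qquad
N=\sup_{a\in M,\ s_0\leq s\leq1}\int\psi_{a,s}\,Ge\,dV .
\]
We have $F-\bar F=-\int_0^{s_0}2s\,\Delta H_{s^2}F\,ds$. An integration by parts, \eqref{eq:heat} and $|\nabla F|\lesssim Ge$ give
\begin{equation}\label{eq:smooth}
|F-\bar F|(y)\lesssim\int_0^{s_0}\!\!\int\psi_{y,s}\,Ge\,dV\,ds .
\end{equation}
Until $R$ is fixed in Step 2, all constants are independent of $R$.

\medskip
\textbf{[Step 1]. A local energy estimate.} We claim that
\begin{equation}\label{eq:cacc}
N\lesssim\vartheta:=h+\delta_0+\|e\|_\infty+\Gamma .
\end{equation}
Put $f=e-\bar F$. By \eqref{eq:error}, Lemma \ref{lem:first}, \eqref{eq:compare} and $G\bar F\lesssim\Gamma$,
\begin{equation}\label{eq:weakeq}
|\cE(f,f')|\lesssim\vartheta\int(Gf'+Af')\,dV\qquad\text{for all }f':\cX\to\R.
\end{equation}
Let $\ell=s_0/\theta$, where $\theta\in(0,1/2]$ will be fixed independently of $R$. We may assume $\ell\leq1$. For $a\in M$, put
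\[
\chi(z)=e^{-|z-a|/\ell}\ \ (z\in\R^D),\qquad g=\chi f,\qquad
\Xi(y)^2=\tau^{-1}\E_y\big[g^2(e^{|z-y|/\ell}-1)^2\big].
\]
As functions of $z$, both $\chi(y)f$ and $\chi g/\chi(y)$ differ from $g$ by at most $|g|(e^{|z-y|/\ell}-1)$. Hence, pointwise on $M$,
\begin{gather*}
\chi\,Gf\leq Gg+\Xi,\qquad G(\chi g)\leq\chi\,(Gg+\Xi),\qquad A(\chi g)\leq\chi\,(Ag+\Xi),\\
\tau^{-1}\Cov_y(f,\chi g)\geq(Gg)^2-2\,\Xi\,Gg-\Xi^2\geq\tfrac12(Gg)^2-3\,\Xi^2 .
\end{gather*}
Let $X^2=\int(Gg)^2dV$ and $Y^2=\ell^{-2}\int g^2d\mu$. By Lemma \ref{lem:local}(a), the integrals of $\Xi^2$ and $(Ag)^2$ against $V$ or $\omega$ are $O(Y^2)$. Also $\int\chi^2dV\lesssim\ell^d$. So \eqref{eq:weakeq} with $f'=\chi g$ gives $X^2\lesssim\vartheta\ell^{d/2}(X+Y)+Y^2$. It follows that
\begin{equation}\label{eq:energy}
\int\chi^2(Ge)^2dV\lesssim X^2+Y^2+\Gamma^2\ell^d\lesssim\vartheta^2\ell^d+Y^2 .
\end{equation}

It remains to bound $Y$. The lower bound in Lemma \ref{lem:local}(a) gives $\int g^2d\mu\lesssim\int\chi^2(Af)^2dV$. The triangle inequality gives $Af\lesssim h\,Ge+|F-\bar F|+h\Gamma$. For $s\leq s_0\leq\ell/2$, we have $\chi(y)\psi_{y,s}(y')\leq\chi(y')s^{-d}e^{-|y-y'|/(2s)}$. Thus \eqref{eq:smooth} and Schur's test give
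\[
\|\chi(F-\bar F)\|_{L^2(V)}\lesssim s_0\|\chi\,Ge\|_{L^2(V)} .
\]
Altogether, $Y^2\lesssim\theta^2\int\chi^2(Ge)^2dV+\Gamma^2\ell^d$. Fix $\theta$ so small that the first term is absorbed by the left side of \eqref{eq:energy}. Then $\int\chi^2(Ge)^2dV\lesssim\vartheta^2\ell^d$ for every $a$. So the mean of $Ge$ over any ball of radius $s_0$ is $O(\vartheta)$. Covering $M$ by such balls proves \eqref{eq:cacc}.

\medskip
\textbf{[Step 2]. A gradient estimate.} Let $g$ now be an $(a,s)$-bump with $s\geq s_0$. Then $\int S|g|\,d\omega\lesssim1$. Lemma \ref{lem:first}, \eqref{eq:error} and Lemma \ref{lem:second} give
\[
\Big|\int F\,\Delta g\,dV\Big|\lesssim\Theta(s):=\|e\|_\infty+\fe+\frac{h^2}{s^2}+\frac{\beta(s)}s+N\Big(\frac h{s^2}+\frac{\delta_0}s\Big).
\]
By \eqref{eq:heat}, this applies to $H_{s^2}(a,\cdot)$ and to the components of $s\nabla_aH_{s^2}(a,\cdot)$. Hence
\[
\|\Delta H_{s^2}F\|_\infty+s\|\nabla\Delta H_{s^2}F\|_\infty\lesssim\Theta(s).
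\]
For $s_0\leq s_1\leq1$, we have
\begin{equation}\label{eq:tele}
\bar F=H_{s_1^2}F-\int_{s_0}^{s_1}2s\,\Delta H_{s^2}F\,ds .
\end{equation}
Take $s_1=1$, differentiate, and use $\beta\lesssim\delta_0+\nu$:
\[
\Gamma\lesssim\|e\|_\infty+\int_{s_0}^1\Theta(s)\,ds
\lesssim\|e\|_\infty+h+(\delta_0+\nu)L+N\big(R^{-1}+\delta_0L\big).
\]
Insert this in \eqref{eq:cacc}. Fix $R$ large; since $\delta_0L\leq c$, the term containing $N$ is absorbed. With Lemma \ref{lem:local}(d), we get
\begin{equation}\label{eq:grad}
\|Ge\|_\infty\lesssim N\lesssim\|e\|_\infty+h+(\delta_0+\nu)L .
\end{equation}

\medskip
\textbf{[Step 3]. From $F$ to $e$.} For $x\in\cN$, we have $\tau\nabla_y\rho(y,x)=\rho(y,x)\big(P_y(x-y)-\tau\nabla\log\hat p\big)$. Together with \eqref{eq:I1}, this gives
\[
\rho(y,x)\big(Su(y)-u(x)\big)=-\tau\nabla u\cdot\nabla_y\rho(y,x)+\rho(y,x)\big(\Phi_u(y)-r_u(y,x)\big).
\]
The $\omega$-integral of the second term is $O(h^2)$. The $V$-integral of the first term is $\tau\int\rho\,\Delta u\,dV=O(h^2)$. Its integral against $\omega-V$ is $O(h\delta_0)$, by Lemmas \ref{lem:quad} and \ref{lem:local}(b). So \eqref{eq:T2} gives $|Tu-u|\lesssim h^2+h\delta_0\lesssim\fe$ on $\cN$. Now
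\[
(1-\tau\hat\lambda)e=Te+(Tu-u)+\tau\hat\lambda u,
\]
and $|Te|\leq\|F\|_\infty$. Therefore
\begin{equation}\label{eq:eF}
\|e\|_\infty\leq2\|F\|_\infty+C\fe .
\end{equation}

\medskip
\textbf{[Step 4]. Finishing the proof.} By \eqref{eq:smooth} and \eqref{eq:grad}, $\|F-\bar F\|_\infty\lesssim hN$. Using \eqref{eq:tele} and $\beta(s)\lesssim\fe/s$, we obtain
\[
\|F-H_{s_1^2}F\|_\infty\leq Cs_1^2\|e\|_\infty+C\fe L+CN(hL+\delta_0).
\]
Fix $s_1$ with $Cs_1^2\leq1/8$.

Put $c_j=\int F\varphi_j\,dV$, so that $|c_j|\lesssim\|e\|_\infty$ uniformly in $j$. The series $\sum_je^{-s_1^2\lambda_j}\|\varphi_j\|_\infty$ converges, by Weyl's law and the Sobolev inequality. So there is a constant $I'$ such that the modes $j\geq I'$ contribute at most $\|e\|_\infty/8$ to $\|H_{s_1^2}F\|_\infty$.

Let $j<I'$. By Lemma \ref{lem:first},
\[
\langle e,\varphi_j\rangle=c_j+O\big((h+\delta_0)\|e\|_\infty\big),\qquad
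\cE(e,\varphi_j)=\lambda_jc_j+O\big((h+\delta_0)N\big).
\]
If $\lambda_j=\lambda$, then $\langle e,\varphi_j\rangle=0$ by the choice of $u$. If $\lambda_j\neq\lambda$, then $|\lambda_j-\hat\lambda|\gtrsim1$, while \eqref{eq:error} and Lemma \ref{lem:second} give $\cE(e,\varphi_j)=\hat\lambda\langle e,\varphi_j\rangle+O(\fe)$. In both cases,
\[
|c_j|\lesssim\fe+(h+\delta_0)(\|e\|_\infty+N).
\]
Combining these bounds with \eqref{eq:grad} and \eqref{eq:eF} yields
\[
\|e\|_\infty\leq\tfrac12\|e\|_\infty+C\fe L+C(hL+\delta_0)\big(\|e\|_\infty+h+(\delta_0+\nu)L\big).
\]
For small $c$, we conclude that $\|e\|_\infty\lesssim\fe':=\fe L+h\delta_0L^2$. This quantity is itself small.

The functions $\hat u_0,\dots,\hat u_K$ are orthonormal for $\langle\cdot,\cdot\rangle$. By the last bound and Lemma \ref{lem:second}, their projections have Gram matrix $\mathrm{Id}+O(\fe')$ in $L^2(V)$. Apply the Gram--Schmidt process within each eigenspace, and rescale each $\hat u_i$ to unit $L^2(V)$ norm. Each function changes by $O(\fe')$ uniformly on $\cN$. This proves Theorem \ref{thm:general}. \qed

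\section{Proof of Theorem \ref{thm:main} -- calibrated landmarks}\label{app:cal}

Take $J\geq(d+2)/\gamma$. For the calibrated weights, $\omega=\sum_lv_l\delta_{y_l}$. We show that $\delta_0\lesssim h^2$. Then $\delta_1\lesssim h^2$ and $\fe\lesssim h^2+\nu$, so Theorem \ref{thm:general} gives the result. Put $\zeta=h^{1+2\gamma}$, and note that $(\zeta/t)^J=(t/h)^J\leq h^{d+2}$.

\medskip
\textbf{[Step 1]. Local polynomials.} Let $r=C_1\zeta$, with $C_1\ge2$ to be fixed; we have $r\leq t$ for small $h$. Partition $M$ into the Voronoi cells of a maximal $r$-separated set. A cell $\Omega$ with center $a$ satisfies $B(a,r/2)\subset\Omega\subset\overline{B(a,r)}$. Put $\cY_\Omega=\cY\cap B(a,2r)$.

Let $Q$ be a polynomial of degree less than $J$ in normal coordinates at $a$, and put $\|Q\|_*=\sup_{B(a,2r)}|Q|$. By scaling and the equivalence of norms in finite dimensions,
\[
\sup_{B(a,2r)}|\nabla Q|\lesssim\|Q\|_*/r,\qquad \int_\Omega|Q|\,dV\gtrsim r^d\|Q\|_*,
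\]
with constants independent of $C_1$. So each value of $Q$ on $\Omega$ is within $C\|Q\|_*/C_1$ of a value on $\cY_\Omega$. For a large fixed $C_1$, this has two consequences:
\begin{enumerate}
\item[(i)] $\|Q\|_*\lesssim\max_{\cY_\Omega}|Q|$;
\item[(ii)] if $Q\geq0$ on $\cY_\Omega$, then $\int_\Omega Q\,dV\geq\int_\Omega|Q|\,dV-Cr^d\|Q\|_*/C_1\geq0$.
\end{enumerate}
Applying (i) to Taylor polynomials gives
\begin{equation}\label{eq:sampling}
\|F\|_\infty\lesssim\max_\cY|F|+\zeta^J\|F\|_{C^J}\qquad(F\in C^J(M)).
\end{equation}

\textbf{[Step 2]. The linear program.} By (ii) and Farkas' lemma, there are nonnegative weights on $\cY_\Omega$ that integrate every such $Q$ exactly over $\Omega$. In particular, they sum to $V(\Omega)$. Adding them over all cells gives $v^*\in[0,\infty)^m$. Taylor's formula on each cell, together with $t^J|\nabla_y^jk_t(x,y)|\lesssim\psi_{x,t}(y)$ for $j\leq J$, yields
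\[
\Big|\sum_lv_l^*\,k_t(x,y_l)-\cK_t1(x)\Big|\lesssim(\zeta/t)^J\qquad(x\in M).
\]
Since $\cK_t1=1+O(t^2)$, the minimum of \eqref{eq:LP} is $O(h^2)$.

For a minimizer, we thus have $\cK_t\omega\leq2$ on $\cY$. Hence $\omega(B(y,t))\lesssim t^d$ for all $y\in M$, and so $\omega(M)\lesssim1$ and $\|\cK_t\omega\|_{C^J}\lesssim t^{-J}$. Applying \eqref{eq:sampling} to $\cK_t\omega-1$ gives
\begin{equation}\label{eq:flat}
\|\cK_t(\omega-V)\|_\infty\lesssim h^2 .
\end{equation}

\textbf{[Step 3]. Deconvolution.} Let $\phi$ be a test function in the definition of $[\,\cdot\,]_h$. Write
\[
\phi=\cK_t\phi'+(I-\cK_t)^J\phi,\qquad \phi'=\sum_{j=0}^{J-1}(I-\cK_t)^j\phi .
\]
The operator $\cK_t$ is bounded on $L^1(V)$ uniformly in $t$, so $\|\phi'\|_{L^1}\lesssim1$. By the symmetry of $k_t$ and \eqref{eq:flat}, $|\int\cK_t\phi'\,d(\omega-V)|\lesssim h^2$. Iterating \eqref{eq:K} gives
\[
\|(I-\cK_t)^J\phi\|_\infty\lesssim t^Jh^{-d-J}\leq h^2 .
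\]
Thus $\delta_0\lesssim h^2$. \qed

\begin{proof}[Proof of Corollary \ref{cor:rate}]
A union bound over a net shows that, with probability $1-O(m^{-2})$, every point of $M$ is within $C(\log m/m)^{1/d}$ of a landmark. For large $m$, this is less than $h^{1+2\gamma}=m^{-(1-\eta^2d^2/4)/d}$.

Partition $M$ into $O(h^{-d})=O(m)$ cells of diameter at most $h$ and volume $\asymp h^d$. Since $nh^d\geq m^{\eta d/2}$, Chernoff's bound shows that all cells have $\mu$-mass $\asymp h^d$, with probability $1-O(m^{-2})$. Then Assumption \ref{ass} holds with $\nu=0$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Put $z_j=x_j+\xi_j'$. For $y\in M$, we have $k(\tilde x_j,y)=e^{-|\xi_j''|^2/\epsilon}k(z_j,y)$. In \eqref{eq:T}, this factor cancels in the variable $x$. In the variable $z$, it changes the masses of the atoms. After removing a common constant, the noisy algorithm therefore has the calibrated operator \eqref{eq:T} of the measure $\mu'=\frac1n\sum_jc_j\delta_{z_j}$, with all $c_j\in[e^{-1},1]$.

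Moreover,
\[
e^{-1-2|x_j-y|/h}\leq\frac{k(z_j,y)}{k(x_j,y)}\leq e^{2|x_j-y|/h}.
\]
The moment bound of Lemma \ref{lem:local}(a) for the clean data, and Jensen's inequality, show that $\mu'$ satisfies Assumption \ref{ass} with a constant depending only on $M$ and $\Lambda$. Apply Theorem \ref{thm:main} to $\mu'$, and use $|u_i(\Pi z_j)-u_i(x_j)|\lesssim\nu$.
\end{proof}

\section{Proof of Theorem \ref{thm:iid} -- random landmarks}\label{app:iid}

Take $J=d+2$.

\begin{lemma}\label{lem:conc}
Let $\alpha_1,\dots,\alpha_{n'}$ be i.i.d.\ random nonnegative measures on $M$ with $\alpha_1(M)\lesssim1$ and $\E\alpha_1\lesssim V$, and let $\bar\alpha$ be their average. Suppose that $n'\geq m$, $mh^d\geq\log m$ and $h$ is small. With probability $1-O(m^{-2})$,
\[
[\bar\alpha-\E\alpha_1]_s\lesssim\sqrt{\frac{\log m}{ms^d}}\qquad\text{for all }s\in[h,1].
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:quad}, it suffices to treat the scales $s=2^jh$ below a small constant. At each scale, choose $O(s^{-d})$ balls $B$ of radius $2s$ so that every ball of radius $s$ lies in one of them. There are $O(h^{-d})=O(m)$ balls in total.

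In normal coordinates $v$ on $B$, a test function has a Fourier expansion
\[
\phi=s^{-d}\,\mathbf 1_B\sum_{\iota\in\mathbb Z^d}c_\iota e^{\mathrm i\iota\cdot v/s},\qquad |c_\iota|\lesssim(1+|\iota|)^{-d-2}.
\]
The variable $\int_Be^{\mathrm i\iota\cdot v/s}d\alpha_1$ is bounded and has second moment $O(s^d)$. By Bernstein's inequality and $ms^d\geq\log m$,
\[
\Big|\int_Be^{\mathrm i\iota\cdot v/s}\,d(\bar\alpha-\E\alpha_1)\Big|\lesssim(1+|\iota|)\sqrt{\frac{s^d\log m}{m}}
\]
outside an event of probability $4m^{-3}e^{-|\iota|}$. Take a union bound over $B$ and $\iota$, and sum the series.
\end{proof}

Write $p=p_X$ and $p_Y=p^{-2}/Z_0$, and take $w_l=Z_0/m$. Put $b_m=\sqrt{\log m/(mh^d)}$. We use Lemma \ref{lem:conc} three times.

First, apply it to the measures $\delta_{x_j}$. With Lemma \ref{lem:quad}, this gives
\[
h^j\|\nabla^j(\hat p-\cK_hp)\|_\infty\lesssim b_m\qquad(0\leq j\leq J+2).
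\]
By \eqref{eq:K}, $\cK_hp=p+O(h^2)$. Also $h^j|\nabla^j\cK_hp(y_0)|\lesssim h$ for $j\geq1$, as one sees by writing $\cK_hp=p(y_0)\cK_h1+\cK_h(p-p(y_0))$. Hence Assumption \ref{ass} holds with $\nu=0$, we have $\kappa\lesssim h+b_m$, and
\[
(\hat p/p)^2-1=2(\hat p-\cK_hp)/p+O(h^2+b_m^2).
\]

Second, apply the lemma to the measures $k(\cdot,x_j)p^{-1}V$. Their centered average is $(\hat p-\cK_hp)p^{-1}V$.

Third, condition on data with the above properties. Then $\omega$ is the average of the i.i.d.\ measures $Z_0\hat p(y_l)^2\delta_{y_l}$, whose mean is $(\hat p/p)^2V$, and the lemma applies again.

Together, with probability $1-O(m^{-2})$,
\[
[\omega-V]_s\lesssim\sqrt{\frac{\log m}{ms^d}}+h^2+b_m^2\qquad(h\leq s\leq1).
\]
Thus $\delta_0\lesssim b_m+h^2$ and $\delta_1\lesssim hb_m+\sqrt{\log m/m}+h^2+b_m^2$. Consequently,
\[
\fe+h\delta_0\lesssim h^2+b_m^2+\sqrt{\log m/m}.
\]
Since $L\leq\log m$, the hypotheses make $\delta_0L$ small. Theorem \ref{thm:general} completes the proof. \qed

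\section{Proof of Theorem \ref{thm:lower} -- lower bounds}\label{app:lower}

Write $\eta=\Err$. For (a), we may assume that $\eta$ is below a small constant depending on $d$.

\medskip
\textbf{[Step 1]. The bias.} Rescale the weights so that $\langle1,1\rangle=1$. Let $(X_0,X_1)$ be one step of the stationary chain with transition operator $T$. The operator $T-\sigma_i^2$ is self-adjoint, has norm at most $1$, and annihilates $\hat u_i$. So $|\langle u_i,(T-\sigma_i^2)u_i\rangle|\leq\|u_i-\hat u_i\|^2\leq\eta^2$, and
\[
\langle u_i,(I-T)u_i\rangle=\tau\lambda_i\|u_i\|^2+O(\tau\eta+\eta^2).
\]
The harmonics of degrees one and two have eigenvalues $d$ and $2(d+1)$. By the addition theorem, $\sum_iu_i(x)u_i(z)$ over these two eigenspaces is a constant multiple of $x\cdot z$ and of $((d+1)(x\cdot z)^2-1)/d$, respectively. Put $Y=1-X_0\cdot X_1$ and sum over each eigenspace:
\[
\E Y=\tau d+O(\tau\eta+\eta^2),\qquad \E(2Y-Y^2)=2\tau d+O(\tau\eta+\eta^2).
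\]
Hence $(\E Y)^2\leq\E Y^2\lesssim\tau\eta+\eta^2$. This gives $\tau^2\lesssim\tau\eta+\eta^2$, that is, $\tau\lesssim\eta$.

Since $Tu_i-u_i=(T-I)(u_i-\hat u_i)-\tau\hat\lambda_i\hat u_i$, it follows that
\begin{equation}\label{eq:drift}
\|Tu-u\|_{L^\infty(M)}\lesssim\eta\qquad\text{for }u(z)=v\cdot z,\ |v|=1 .
\end{equation}
Both conclusions are trivially true when $\eta$ is not small.

\medskip
\textbf{[Step 2]. A covering argument.} Take $v=x$ in \eqref{eq:drift} and evaluate at $x$. This gives $T(|\cdot-x|^2)(x)\lesssim\eta$ for every $x\in S^d$. By \eqref{eq:T2}, the left side is a convex combination of the numbers $\E_{y_l}|z-x|^2$. So $|x-\E_{y_l}z|^2\lesssim\eta$ for some $l$. Thus $m$ Euclidean balls of radius $C\sqrt\eta$ cover $S^d$, which forces $\eta\gtrsim m^{-2/d}$. This proves (a).

\medskip
\textbf{[Step 3]. The random drift.} For (b), fix $x\in S^d$ and a unit vector $v\perp x$, and let $u(z)=v\cdot z$. Then
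\[
Tu(x)-u(x)=\frac{m^{-1}\sum_lZ_l}{m^{-1}\sum_lk(x,y_l)\hat p(y_l)},\qquad Z_l=k(x,y_l)\hat p(y_l)Su(y_l).
\]
On the event of Appendix \ref{app:iid}, the denominator is $O(1)$, by Lemma \ref{lem:local}(a).

Condition on data for which Assumption \ref{ass} holds and $\kappa\lesssim h+b_m$; this excludes an event of probability $O(m^{-2})$. The $Z_l$ are then i.i.d. By \eqref{eq:I1}, $Su=u+O(h\kappa+h^2)$, and this error is a small multiple of $h$. We have $|u(y)|\leq|y-x|$ everywhere, and $|u|\geq h/4$ on a fixed fraction of $B(x,h)$. Therefore
\[
|\E Z_l|\lesssim h,\qquad \E Z_l^2\asymp h^{2-d},\qquad \E|Z_l|^3\lesssim h^{3-2d}.
\]
The Berry--Esseen theorem gives
\[
\mathbb P\Big(\Big|\frac1m\sum_lZ_l\Big|\leq\theta h^{1-d/2}m^{-1/2}\ \Big|\ \cX\Big)\lesssim\theta+(mh^d)^{-1/2}.
\]
By (a) and \eqref{eq:drift}, we have $\eta\gtrsim\theta\max(h^2,\,h^{1-d/2}m^{-1/2})$ with the stated probability. For $d\geq2$, this maximum is at least $m^{-2/(d+2)}$: use the first term if $h\geq m^{-1/(d+2)}$, and the second otherwise. \qed

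\end{document}
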